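# Reproducing Census Posterior Draws Under Informative Sampling: Sharp Limits in a Gaussian Process Density Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The survey-weighted pseudo posterior is often regarded as a substitute for the census posterior, which conditions on all $N$ population units. We determine, in a nonparametric model, how good a substitute the best sampling design can provide. The log density on the $d$-dimensional torus has a Matérn prior of smoothness $\alpha$, the population is drawn independently from a density with $\alpha$-Hölder logarithm, and the sample has at most $n\le fN$ units, with $f<1$. Take $k$ draws from the pseudo posterior and average their joint law over the design. The smallest attainable Hellinger distance to the law of $k$ census draws has exact order
$$\min\{1,\;kN^2n^{-3/2-2\alpha/d}\}$$
in probability. The lower bound covers all designs and all nonnegative weights. It is attained with design-unbiased multiphase weights, and up to logarithmic factors with inverse marginal inclusion probabilities. At a constant sampling fraction, a fixed number of census draws can therefore be reproduced if and only if $\alpha>d/4$. For $d/4<\alpha<d/2$, the pooled draws can converge to the census law although the pseudo posterior of every possible sample is asymptotically singular to it.

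## 1 Introduction

Bayesian models are usually written for a population and fitted to a sample. When the chance of selection depends on the response, the design is informative and the fit needs correction. Savitsky and Toth (2016) correct it by raising each likelihood factor to its sampling weight. They state a contraction theorem for the resulting pseudo posterior under six conditions, the last of which, (A6), keeps the sampling fraction near a constant $f\in(0,1)$.

They also give a stronger reading of their theorem: the pseudo posterior reaches the truth by approaching the posterior of the fully observed population, which we call the *census posterior*. No metric is specified. The evidence is a simulation in which draws from repeated samples are pooled and compared with census draws.

Two distributions that contract on the same point automatically approach each other weakly. The stronger reading thus adds something only in a finer metric, such as Hellinger distance or total variation. We ask how far it can be made true when the design and the weights are chosen as favorably as possible.

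### 1.1 Examples

*Example 1:* A methodologist samples repeatedly from a fixed test population and pools the pseudo posterior draws. If they match the census draws, does it follow that a typical pseudo posterior is close to the census posterior?

*Example 2:* An agency releases $k$ synthetic populations, each generated from one posterior draw, and keeps its sample confidential. Can the release have nearly the same law as one based on a census?

*Example 3:* An administrative file is fully available, but a model is to be fitted to a weighted subsample. The design may use every value in the file. How small can the subsample be?

We answer these questions for density estimation with a Matérn prior. This is a standard example for the entropy and prior mass conditions on which pseudo posterior theory is built.

### 1.2 Review of Results on Recovering the Census Posterior

One line of work compares the pseudo posterior with the generating distribution. Williams and Savitsky (2020) allow more dependent designs, and Williams and Savitsky (2021) adjust its covariance in parametric models. Han and Wellner (2021, corrected in 2026) approach it through empirical processes. These papers do not optimize its distance to the census posterior over designs. Our proofs use none of their theorems, nor that of Savitsky and Toth.

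A second line studies Bayesian coresets, which are single weighted subsamples chosen to approximate the full posterior (Huggins et al., 2016). Naik et al. (2022) obtain small coresets in exponential families and strongly log-concave models. For regular likelihoods with finitely many parameters, Campbell (2024) shows that independent importance sampling incurs Kullback–Leibler error of order at least $N/n$. He also shows that any construction needs at least as many units as parameters. Turner et al. (2021) find the minimax rate for point estimation of a Hölder density from a selected subsample.

A lower bound for every single coreset does not bound a mixture over coresets, since the errors of the components may cancel. Mixtures appear as bagged posteriors (Huggins and Miller, 2024), but there they are meant to differ from the full posterior. We know of no earlier sharp bound on how well a mixture of sparse weighted posteriors can approximate it.

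The results below (1) give such a bound over all designs and nonnegative weights, (2) have the exact order in $N$, $n$ and $k$, and (3) show that cancellation lowers the required sample size by a power of $N$.

Section 2 defines the pooled pseudo posterior and Section 3 states the results. Section 4 applies them to constant sampling fractions, and Section 5 discusses their scope. The proofs and five enabling lemmas are in the Appendix.

## 2 Method to Compare a Sample with a Census

### 2.1 Pooled Pseudo Posterior

Fix population values $X_1,\dots,X_N$ and a prior $\Pi$ on densities. A weight vector $w\in[0,\infty)^N$ defines the pseudo posterior
$$\Pi^w(dp)\propto\prod_{i=1}^Np(X_i)^{w_i}\,\Pi(dp).$$
The sample is $\{i:w_i>0\}$. The census posterior $\Pi_N$ corresponds to $w=(1,\dots,1)$.

A *design of size $n$* is any probability law $\mathcal D$ on weight vectors with at most $n$ nonzero entries. It may depend on the population, the prior and the truth. This includes the weights $\delta_i/\pi_i$, where $\delta_i$ indicates inclusion and $\pi_i=\Pr(\delta_i=1\mid X_1,\dots,X_N)$. It also includes their nonnegative normalized, smoothed and calibrated versions.

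Draw one sample, and then take $k$ independent draws from its pseudo posterior. Their joint law given the population is the *pooled pseudo posterior*
$$\bar\Pi_k=\int(\Pi^w)^{\otimes k}\,\mathcal D(dw).$$

We use the Hellinger distance, $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It tends to $0$ exactly when total variation does. It tends to $\sqrt2$ exactly when the two laws are asymptotically singular.

## 3 Pooled Pseudo Posterior Convergence

### 3.1 Population Model

Let $\mathcal X$ be a compact metric space with a Borel probability measure $dx$. Under $\Pi$, let $W$ be a centered Gaussian element of $C(\mathcal X)$ with covariance $K$, and put
$$p_W=e^{W-\Lambda(W)},\qquad \Lambda(W)=\log\int e^W dx.$$
We regard all posteriors as laws of $W$. The reproducing kernel Hilbert space of $W$ is $\mathbb H$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$.

### 3.2 Weighted functionals

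For a finite signed measure $\nu$, write $\nu h=\int h\,d\nu$ and $K\nu=\int K(\cdot,y)\,\nu(dy)$. If $h=K\nu$, put $\langle W,h\rangle=\nu W$. Let $P_W$ be the law with density $p_W$, and let $E_w$ denote expectation under $\Pi^w$ or its powers. Define
$$\mu_w=\sum_iw_i\delta_{X_i},\qquad T=\sum_iw_i,\qquad \bar P_w=E_wP_W .$$
Then $\Pi^w(dW)\propto\exp\{\mu_wW-T\Lambda(W)\}\,\Pi(dW)$. The census versions are $E_N$, $\mu_N$ and $\bar P_N$.

Positive constants $c,C$ may change from line to line. In our estimates they do not depend on $N$, $n$, $k$ or the design.

### 3.3 Main result

Throughout, $1\le n\le N$. Each theorem uses some of the following conditions.

**(B1)** (Small ball probability) For some $A,a>0$ and all $0<\epsilon\le1$,
$$\varphi(\epsilon):=-\log\Pi(\|W\|_\infty\le\epsilon)\le A\epsilon^{-1/a}.$$

**(B2)** (Matérn prior) The space is $\mathcal X=\mathbb R^d/\mathbb Z^d$ with Lebesgue measure. For some $\alpha>0$,
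$$K(x,y)=\sum_{j\in\mathbb Z^d}(1+|j|^2)^{-s}e^{2\pi i j\cdot(x-y)},\qquad s=\alpha+d/2.$$
In this case we set $a=\alpha/d$.

**(B3)** (Smooth generating density) The $X_i$ are independent with law $P_0$, whose density satisfies $\log p_0\in C^\alpha(\mathcal X)$.

**(B4)** (Incomplete enumeration) $n\le fN$ for a fixed $f<1$.

Under (B2), $\mathbb H$ is the Sobolev space of order $s$. Its unit ball has metric entropy $O(\epsilon^{-d/s})$ in the supremum norm (Birman and Solomjak, 1967). Entropy $O(\epsilon^{-r})$ with $r<2$ implies $\varphi(\epsilon)=O(\epsilon^{-2r/(2-r)})$ (Li and Linde, 1999). Hence (B2) implies (B1).

Conditions (B2) and (B3) also give census contraction. By Theorem 3.1 of van der Vaart and van Zanten (2008), the posterior contracts in Hellinger distance at any rate $\epsilon_N$ satisfying
$$\inf\{\|h\|^2:\|h-\log p_0\|_\infty<\epsilon_N\}-\log\Pi(\|W\|_\infty<\epsilon_N)\le N\epsilon_N^2.$$
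A smooth truncation of the Fourier series of $\log p_0$ at frequency $R$ has uniform error $O(R^{-\alpha})$ and squared norm $O(R^d)$. So, for some $C$,
$$\Pi_N\{d_H(p_W,p_0)>C\xi_N\}\to0\ \text{ in probability},\qquad \xi_N=N^{-\alpha/(2\alpha+d)}.\tag{1}$$

Our rates are
$$\tau=Nn^{-1/2-a},\qquad \theta=\frac{\tau^2}{\sqrt n}=N^2n^{-3/2-2a}.\tag{2}$$

**Theorem 3.1** (Lower bound). *Suppose (B2)–(B4) hold, and let $\eta>0$. There is $c>0$ such that, for all large $N$ and each $n$, the following holds with $P_0$-probability at least $1-\eta$. Every design of size $n$ satisfies*
$$d_H(\bar\Pi_k,\Pi_N^{\otimes k})\ge c\min\{1,k\theta\}\quad\text{for all }k\ge1,\tag{3}$$
*and every $w$ with at most $n$ nonzero entries satisfies*
$$d_H(\Pi^w,\Pi_N)\ge c\min\{1,\tau\}.\tag{4}$$
*As $N\to\infty$, the distance in (3) tends to $\sqrt2$ in probability, uniformly over designs, if $k\theta\to\infty$. The same holds for (4), uniformly over weights, if $\tau\to\infty$.*

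**Theorem 3.2** (Attainment). *Suppose (B1) holds. For every population and every $n$ there is a design of size $n$, with $\sum_iw_i=N$ and $E_{\mathcal D}w_i=1$ for each $i$, such that*
$$d_H(\bar\Pi_k,\Pi_N^{\otimes k})\le Ck\theta\quad\text{for all }k\ge1.$$
*Each of its weight vectors satisfies $d_H(\Pi^w,\Pi_N)\le C\tau$. The constant depends only on $A$ and $a$.*

These weights are products of inverse conditional selection probabilities, as is usual in multiphase sampling (Särndal et al., 1992). Marginal inclusion probabilities cost at most a logarithmic factor.

**Theorem 3.3** (Marginal weights). *Suppose (B2) and (B3) hold. With $P_0$-probability tending to one, there is a design of size $n$ with weights $w_i=\delta_i/\pi_i$ and $\min_i\pi_i\ge n/(4N)$ that satisfies both distance bounds of Theorem 3.2, with $n$ replaced by $n/\log^2N$ in (2). The constant depends only on $\alpha$, $d$ and $p_0$.*

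Under (B2)–(B4), therefore, some design reproduces $k$ census draws asymptotically if and only if
$$n\big/(kN^2)^{2d/(4\alpha+3d)}\to\infty .$$

The exponent has a simple explanation. For the designs we construct, the pseudo posterior is nearly the census posterior translated by $m=K(\mu_w-\mu_N)$. The gaps between sampled points force $\|m\|$ to be at least of order $\tau$. A random design cannot shorten this translation, but it can spread its direction over about $n$ dimensions. The translation is then visible only through its squared length $\tau^2$, against noise of order $\sqrt n$. The proof of Theorem 3.1 shows that changing the total weight, which changes the posterior spread, cannot hide it further.

## 4 Application

Assume (B2) and (B3), fix $k$, and take $n=\lfloor fN\rfloor$, the regime of condition (A6). Then $\theta\asymp N^{1/2-2a}$ and $\tau\asymp N^{1/2-a}$. The theorems give the following classification for every $f\in(0,1)$.

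| Smoothness | Can the pooled law converge to the census law? | Can a single pseudo posterior converge to it? |
|---|---|---|
| $\alpha\le d/4$ | No | No |
| $d/4<\alpha\le d/2$ | Yes | No |
| $\alpha>d/2$ | Yes | Yes |

Each positive answer is achieved with bounded weights $\delta_i/\pi_i$. Each negative answer holds for all designs and nonnegative weights. It extends to random sample sizes that exceed $f'N$ with probability $o(1)$ for some $f'<1$, because removing that event changes the pooled law by $o(1)$. The two boundaries correspond to the census rates $\xi_N=N^{-1/6}$ and $\xi_N=N^{-1/4}$.

Consider $\alpha=1/2$, the periodic exponential covariance. In two dimensions this is the critical case $\alpha=d/4$, so even a 99 percent sample cannot reproduce one census draw. In one dimension, $n\gg N^{4/5}$ is necessary and sufficient for fixed $k$. A constant sampling fraction then supports $k$ draws exactly when $k=o(\sqrt N)$.

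### 4.1 Interpreting a Simulation Study

Take $d=1$, $\alpha=1/2$ and $n=\lfloor N^{9/10}\rfloor$, and use the design of Theorem 3.3. Generate a fixed number of independent samples, with a fixed number of independent pseudo posterior draws from each.

Since $\theta\asymp N^{-1/4}$, the entire collection of draws is asymptotically indistinguishable from census output. This holds even for an observer who knows the population and the design, provided the realized samples are withheld. Yet $\tau\asymp N^{1/10}$, so the pseudo posterior of every possible sample is asymptotically singular to the census posterior. The question in Example 1 has a negative answer.

## 5 Discussion

In the Matérn density model, contraction on the truth cannot be strengthened to Hellinger convergence to the census posterior beyond the limits in Theorem 3.1. Smoothing, calibration and renormalization of nonnegative weights are all covered. Normalizing the weights to sum to $n=o(N)$ always gives asymptotic singularity, by Lemma B.2.

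Our results concern the law of the whole unknown function. They do not contradict the figures of Savitsky and Toth, which display marginal distributions in a parametric model.

The attaining designs use the population values, so they describe the best case for a survey designer. We do not claim that they satisfy the pairwise factorization condition (A5) of that paper, or that the design of Theorem 3.2 can be computed quickly. We also leave open whether the logarithms in Theorem 3.3 are needed.

## References

Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.* 1, 75–86.

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskov. Univ.* 4, 3–18.

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 625–635.

Beck, J. (1981). Roth's estimate of the discrepancy of integer sequences is nearly sharp. *Combinatorica* 1, 319–325.

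Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR Sb.* 2, 295–317.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 366–389.

Campbell, T. (2024). General bounds on the quality of Bayesian coresets. *NeurIPS*. arXiv:2405.11780.

Deville, J.-C. and Tillé, Y. (1998). Unequal probability sampling without replacement through a splitting method. *Biometrika* 85, 89–101.

Dwivedi, R. and Mackey, L. (2021). Kernel thinning. arXiv:2105.05842.

Han, Q. and Wellner, J. A. (2021). Complex sampling designs: uniform limit theorems and applications. *Ann. Statist.* 49, 459–485. Corrections: arXiv:2612.17738.

Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. *SODA*.

Huggins, J., Campbell, T. and Broderick, T. (2016). Coresets for scalable Bayesian logistic regression. *NeurIPS*.

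Huggins, J. and Miller, J. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* 18.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 133–157.

Li, W. V. and Linde, W. (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. *Ann. Probab.* 27, 1556–1578.

Naik, C., Rousseau, J. and Campbell, T. (2022). Fast Bayesian coresets via subsampling and quasi-Newton refinement. *NeurIPS*.

Phillips, J. M. and Tai, W. M. (2018). Near-optimal coresets of kernel density estimates. arXiv:1802.01751.

Särndal, C.-E., Swensson, B. and Wretman, J. (1992). *Model Assisted Survey Sampling*. Springer.

Savitsky, T. D. and Toth, D. (2016). Bayesian estimation under informative sampling. *Electron. J. Stat.* 10, 1677–1708. arXiv:1507.07050.

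Turner, P., Liu, J. and Rigollet, P. (2021). A statistical perspective on coreset density estimation. *AISTATS*. arXiv:2011.04907.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36, 1435–1463.

Williams, M. R. and Savitsky, T. D. (2020). Bayesian estimation under informative sampling with unattenuated dependence. *Bayesian Anal.* 15, 57–77.

Williams, M. R. and Savitsky, T. D. (2021). Uncertainty estimation for pseudo-Bayesian inference under complex sampling. *Int. Stat. Rev.* 89, 72–107.

## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 3.1

We use the set $\mathcal A$ and the notion of a plausible weight vector from Lemma B.2, at first with $\gamma=1/2$. Work on the event of Lemma B.3, which supplies $g$, $L$ and $\Delta_w$. For draws $W_1,\dots,W_k$, define
$$U=\Big|k^{-1/2}\sum_{j=1}^k\{g(W_j)-E_Ng\}\Big|^2,\qquad V=\frac{U-E_NU}{\sqrt n}.$$
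Neither statistic depends on the realized sample.

Lemma B.1(ii) and (14) give $\operatorname{Var}_wF(g)\le CE_w|\nabla F(g)|^2$ for polynomials $F$. This Poincaré inequality tensorizes over the draws, so $\operatorname{Var}_wU\le CE_wU$.

Each coordinate of $g$ has variance at most one, by Lemma B.1(ii). Thus $E_NU\le L\le Cn$. For plausible $w$, (15) gives
$$E_wU=\operatorname{tr}\operatorname{Cov}_w(g)+k\Delta_w\ge L+k\Delta_w/2.$$
Writing $y_w=E_wV$, we obtain, for plausible $w$,
$$E_NV=0,\quad E_NV^2\le C,\quad y_w\ge ck\theta,\quad \operatorname{Var}_wV\le C(1+y_w).\tag{5}$$

**The pooled bound.** Let $H$ be the distance in (3). Put
$$\varepsilon=H+\{2\exp(-\sqrt N\xi_N)\}^{1/2},$$
and let $\psi$ be $V$ truncated to $[-1/\varepsilon,1/\varepsilon]$. We show that $\varepsilon\ge c\min\{1,k\theta\}$. In doing so we may assume that $\varepsilon$ is below a small constant.

By (5), $|E_N\psi|\le\varepsilon E_NV^2\le C\varepsilon$. The triangle inequality for square roots of densities gives
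$$\|\psi\|_{L^2(\bar\Pi_k)}\le\|\psi\|_{L^2(\Pi_N^{\otimes k})}+H/\varepsilon\le C.$$
For any laws $P,Q$, Cauchy–Schwarz gives
$$|P\psi-Q\psi|\le d_H(P,Q)\{\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(Q)}\}.\tag{6}$$
Therefore $\bar\Pi_k\psi\le C\varepsilon$.

We bound the same expectation from below by separating three kinds of weights.

1. Let $q$ be the design probability that $w$ is not plausible. Lemma B.2(i) and the triangle inequality give $q/2\le\bar\Pi_k(W_1\notin\mathcal A)\le\varepsilon^2$. These weights contribute at least $-q/\varepsilon\ge-2\varepsilon$.
2. If $w$ is plausible and $y_w\le1/(2\varepsilon)$, then $\psi\ge V-2\varepsilon(V-y_w)^2$. Hence $E_w\psi\ge y_w/2-C\varepsilon$.
3. If $w$ is plausible and $y_w>1/(2\varepsilon)$, then $V<y_w/2$ has probability at most $C\varepsilon$, by Chebyshev's inequality. Hence $E_w\psi\ge(1-C\varepsilon)/(4\varepsilon)-C\ge1$.

Together these give $\bar\Pi_k\psi\ge c\min\{1,k\theta\}-C\varepsilon$, and so $\varepsilon\ge c\min\{1,k\theta\}$. Now $k\theta\ge N^{1/2-2a}$, while $\varepsilon-H$ decreases faster than every power of $N$. This proves (3).

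**The single-sample bound.** If $w$ is not plausible, the event $\mathcal A$ shows that $d_H(\Pi^w,\Pi_N)\ge c$. Otherwise let $Y$ be the component of $g-E_Ng$ in the direction of $E_wg-E_Ng$. Its means under the two laws are $0$ and $\sqrt{\Delta_w}\ge c\tau$, and both variances are at most $C$. Applying (6) to $Y$ gives
$$\sqrt{\Delta_w}\le d_H(\Pi^w,\Pi_N)(\sqrt{\Delta_w}+C),$$
which proves (4).

**Singularity.** Repeat the derivation of (5) with arbitrary $\gamma\in(0,1/2]$. If $k\theta\to\infty$, consider the event $\{W_1\in\mathcal A,\ V\le ck\theta/2\}$, with $c$ from (5). Its census probability tends to one. Its probability is $o(1)$ uniformly over plausible weights, and at most $\gamma$ for all other weights.

The total variation distance is thus at least $1-\gamma-o(1)$, with $P_0$-probability at least $1-\eta$. Both $\gamma$ and $\eta$ are arbitrary. If $\tau\to\infty$, argue in the same way using $\mathcal A$ and Chebyshev's inequality for $Y$. ∎

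### A.2 Proof of Theorem 3.2

The design transfers weight within pairs, as in the splitting method of Deville and Tillé (1998). The transfers are coordinated, as in discrepancy-based thinning (Phillips and Tai, 2018; Dwivedi and Mackey, 2021).

Fix a large $C_0=C_0(A,a)$. If $n<C_0(1+\log N)$, then $\theta$ and $\tau$ are bounded below, and simple random sampling satisfies the theorem trivially. Assume the contrary.

**Construction.** Start with all weights equal to one, and put $n_t=(19/20)^tN$. Run phases $t=0,1,\dots$ while $n_t>n$. We maintain three properties at the start of phase $t$: the weights sum to $N$, every nonzero weight is a power of two, and the current sample $S$ has $|S|\le n_t$.

If $|S|\le n_{t+1}$, do nothing in this phase. Otherwise, at least half the units in $S$ have weight at most $\omega=2N/|S|$. Their weights take at most $1+\log_2N$ values. We can therefore form $M$ disjoint pairs of equal weight among them, with $|S|/5\le M\le|S|/2$.

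If the $j$th pair $(i,i')$ has common weight $\omega_j$, set $v_j=\omega_j(\delta_{X_i}-\delta_{X_{i'}})$. Draw $\chi$ from Lemma B.5 with $\epsilon=(400A/M)^a$. The choice of $C_0$ ensures $M\ge400$ and $\epsilon\le1$. Replace the weights of pair $j$ by $\omega_j(1+\chi_j)$ and $\omega_j(1-\chi_j)$.

More than $M/4\ge|S|/20$ units leave the sample, so the three properties persist. The final sample has at most $n$ units. Given the past and the support of $\chi$, each affected unit survives with probability $1/2$, and its weight then doubles. Hence $E_{\mathcal D}w_i=1$.

**Error.** Write $m=K(\mu_w-\mu_N)=\sum_tm_t$, where $m_t$ is the change in phase $t$. With $\lambda_t=Nn_t^{-1-a}$, Lemma B.5 gives
$$\|m_t\|_\infty\le CNn_t^{-1-2a},\qquad \|m_t\|^2\le Cn_t\lambda_t^2,\qquad Ee^{\langle m_t,h\rangle}\le e^{C\lambda_t^2\|h\|^2}$$
for every $h=K\nu$. Summing geometric series,
$$\|m\|_\infty\le b:=CNn^{-1-2a},\qquad \|m\|\le C\tau.\tag{7}$$

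Let $m'=\sum_um_u'$ come from an independent run. Conditioning on either run gives, for real $z$,
$$Ee^{z\langle m_t,m_u'\rangle}\le\exp\{Cz^2\lambda_t^2\lambda_u^2\min(n_t,n_u)\}\le\exp(Cz^2\beta_t^2\beta_u^2),$$
where $\beta_t=\lambda_tn_t^{1/4}$. Put $\beta=\sum_t\beta_t\le CNn^{-3/4-a}$. Hölder's inequality with exponents $\beta^2/(\beta_t\beta_u)$ yields
$$Ee^{k\langle m,m'\rangle}\le\exp(Ck^2\beta^4)\le\exp(Ck^2\theta^2).\tag{8}$$

Since $n\le N$, we also have $\sqrt{kN}\,b\le Ck\theta$. If $k\theta$ is below a small constant, then $b\le1$, and Lemma B.4 with (8) gives the pooled bound. Otherwise that bound is trivial. The single-sample bound follows from (7) and Lemma B.4. ∎

### A.3 Proof of Theorem 3.3

Fix an integer $r>2s$, and let $D$ be the number of monomials in $d$ variables of degree less than $r$. Put $\zeta=N^{-r-1}$. Choose an integer $R$ with $\log N\le R\le C\log N$ and $2^R>(R/\zeta+1)^D$. Let $\ell$ be the integer with $2N/n\le2^\ell<4N/n$.

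Let $q$ be the largest positive integer with $q^dR\ell\le n/2$. If none exists, then $n\le C\log^2N$, and simple random sampling satisfies the bounds trivially. Otherwise divide the torus into $Q=q^d\ge cn/\log^2N$ cubes $I$ of side $\rho=1/q$. Let $N_I$ be their population counts. Since $N/Q\ge2\log N$, Chernoff's bound and a union bound give
$$N_*:=\max_IN_I\le CN/Q$$
with probability tending to one.

**Construction.** Rescale a cube to $[0,1]^d$, and assign each of its units the vector of its $D$ monomials. Among any $R$ units, the pigeonhole principle gives two distinct subsets whose vector sums differ by at most $\zeta$ in each coordinate. Remove their intersection. The constant monomial forces the two remaining sets to have equal, positive size.

By repetition, any set $B$ of units in the cube splits into $B_+,B_-,B_0$ with $|B_+|=|B_-|$ and $|B_0|<R$. The vector sums over $B_+$ and $B_-$ differ by at most $|B|\zeta$ in each coordinate. Start with all units in the cube and split $B_+$ and $B_-$ recursively to depth $\ell$. This produces a binary tree determined by the population.

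Choose a uniformly random path from root to leaf, independently in each cube. At each depth $j<\ell$, sample the set $B_0$ on the path with weight $2^j$. Sample the leaf with weight $2^\ell$.

Each unit belongs to exactly one set $B_0$ or leaf in its tree. Its weight is therefore exactly $1/\pi_i$, and $\pi_i\ge2^{-\ell}>n/(4N)$. The sample size is at most $N2^{-\ell}+QR\ell\le n$, and the weights in $I$ sum to $N_I$.

Let $\nu_I$ be the restriction of $\mu_w-\mu_N$ to $I$. These measures are independent and centered, with total variation norm at most $2N_I$. Each depth changes a rescaled moment by at most $N_I\zeta$. So the rescaled moments of $\nu_I$ of degree less than $r$ are bounded by $\ell N_I\zeta\le N_I\rho^r$.

**Error.** A smooth dyadic partition of the frequencies gives $K(x,y)=\sum_{j\ge0}K_j(x-y)$. Integration by parts and Poisson summation give
$$|\partial^\beta K_j(z)|\le C2^{j(|\beta|-2\alpha)}(1+2^j|z|)^{-d-1},\qquad|\beta|\le r,$$
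where $|z|$ is distance to zero on the torus.

For $2^j\rho\ge1$, the bound with $\beta=0$ gives
$$\sum_I|\nu_IK_j(x-\cdot)|\le CN_*2^{-2\alpha j}.$$
For $2^j\rho<1$, use Taylor's theorem to order $r$ in each cube, together with the moment bound. The decay factors sum over the cubes to $O((2^j\rho)^{-d})$, so
$$\sum_I|\nu_IK_j(x-\cdot)|\le CN_*2^{-2\alpha j}(2^j\rho)^{r-d}.$$
As $r>2\alpha+d$, summing over $j$ shows that $m=K(\mu_w-\mu_N)$ satisfies
$$\|m\|_\infty\le CN_*\rho^{2\alpha}\le b:=CNQ^{-1-2a}.$$
In particular, $\|m\|^2=(\mu_w-\mu_N)m\le2Nb$.

Given an independent copy $m'$, the sum $\langle m,m'\rangle=\sum_I\nu_Im'$ has independent centered terms bounded by $2N_Ib$. Hoeffding's lemma gives
$$Ee^{k\langle m,m'\rangle}\le\exp(2k^2b^2NN_*)\le\exp(Ck^2N^4Q^{-3-4a}).$$
These are (7) and (8) with $Q$ in place of $n$. Lemma B.4 finishes the proof as before. ∎

## Appendix B: Enabling Lemmas

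The first lemma is used throughout. The next two support the lower bound, and the last two support the constructions.

Call a function on $C(\mathcal X)$ *tame* if its size and Lipschitz constant on the ball of radius $R$ grow at most exponentially in $R$. Write $\partial_h$ for the derivative in direction $h$.

**Lemma B.1.** *Let $w\in[0,\infty)^N$ and let $G$ be tame.*

*(i) Let $h=K\nu$ and $S_h=\langle W,h\rangle-\mu_wh+TP_Wh$. If $G$ is differentiable in direction $h$, then $E_w\partial_hG=E_wGS_h$. Consequently*
$$E_w\langle W,h\rangle=(\mu_w-T\bar P_w)h,\qquad E_wS_h^2\le\|h\|^2+T\bar P_wh^2,\tag{9}$$
*and, if $\|h\|=1$,*
$$\operatorname{Var}_w\langle W,h\rangle\ge1-T\bar P_wh^2.\tag{10}$$

*(ii) Suppose $\Gamma$ is tame and*
$$|\partial_hG|^2\le\Gamma(W)\{\|h\|^2+T\operatorname{Var}_{P_W}h\}$$
*for all $h\in\mathbb H$, wherever the derivative exists. Then $\operatorname{Var}_wG\le E_w\Gamma$.*

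*Proof.* We have $\partial_h\Lambda=P_Wh$ and $\partial_h^2\Lambda=\operatorname{Var}_{P_W}h$. All integrals below are finite by Fernique's theorem.

For (i), differentiate the Cameron–Martin formula
$$\int F(W+th)\,d\Pi=\int F(W)e^{t\langle W,h\rangle-t^2\|h\|^2/2}\,d\Pi$$
at $t=0$, with $F=Ge^{\mu_wW-T\Lambda(W)}$. Taking $G=1$ and $G=S_h$ gives (9). If $\|h\|=1$, taking $G=\langle W,h\rangle$ gives $\operatorname{Cov}_w(G,S_h)=1$. Cauchy–Schwarz and $(1+x)^{-1}\ge1-x$ then give (10).

For (ii), we use Theorem 4.1 of Brascamp and Lieb (1976). Under a density proportional to $e^{-\Psi}$ on $\mathbb R^J$, with $\nabla^2\Psi$ positive definite, it states that
$$\operatorname{Var}G\le E\{\nabla G^{\top}(\nabla^2\Psi)^{-1}\nabla G\}.$$
Expand $W$ in an orthonormal basis of $\mathbb H$, and replace it by the sum $W^{(J)}$ of the first $J$ terms. The negative log posterior then has Hessian form $\|h\|^2+T\operatorname{Var}_{P_W}h$, so (ii) holds for this prior.

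Under $\Pi$, the functions $W^{(J)}$ converge uniformly to $W$ almost surely. Jensen's inequality gives $Ee^{t\|W^{(J)}\|_\infty}\le Ee^{t\|W\|_\infty}<\infty$ for all $t>0$. Uniform integrability permits passage to the limit. ∎

**Lemma B.2.** *Suppose (B2) and (B3) hold. There is $M_0$ such that $\mathcal A=\{W:d_H(p_W,p_0)\le M_0\xi_N\}$ has the following properties.*

*(i) With $P_0$-probability tending to one, $\Pi_N(\mathcal A^c)\le2\exp(-\sqrt N\xi_N)$.*

*(ii) Fix $\gamma\in(0,1/2]$, and call $w$ plausible if $\Pi^w(\mathcal A)\ge\gamma$. There is $c_0\in(0,1]$ such that, for large $N$, every plausible $w$ satisfies*
$$T\ge c_0N,\qquad \sup_B|\bar P_w(B)-P_0(B)|\le C\xi_N.$$

*Proof.* Put $G=d_H(p_W,p_0)$. Since $\partial_h\sqrt{p_W}=\frac12\sqrt{p_W}(h-P_Wh)$, we have $|\partial_hG|^2\le\frac14\operatorname{Var}_{P_W}h$. For $T>0$, Lemma B.1(ii) gives
$$\operatorname{Var}_wG\le1/(4T).\tag{11}$$

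(i) By (1) and (11), $E_NG\le(M_0-1)\xi_N$ with probability tending to one, for suitable $M_0$. Applying Lemma B.1(ii) to $e^{tG/2}$ gives
$$E_Ne^{tG}\le\{1-t^2/(16N)\}^{-1}(E_Ne^{tG/2})^2,\qquad 0<t\le\sqrt N.$$
Iterating from $t=\sqrt N$, as in Aida and Stroock (1994), we get
$$E_Ne^{\sqrt N(G-E_NG)}\le\prod_{j\ge0}(1-4^{-j}/16)^{-2^j}\le2.$$
Markov's inequality proves (i).

(ii) Fix a smooth $\phi\ge0$, supported in $[-1,1]^d$, with $\sum_{l\in\mathbb Z^d}\phi(\cdot-l)=1$. Then $\phi(0)=\int\phi=1$. For $\rho\le1/4$, put $h_x=\phi((\cdot-x)/\rho)$ on the torus. Interpolation between integer Sobolev orders gives $\|h_x\|^2\le C\rho^{-2\alpha}$. Every smooth function on the torus has the form $K\nu$, so Lemma B.1(i) applies to $h_x$.

Let $u=\log(p_W/p_0)$, $z=(1/2,0,\dots,0)$ and $D_x=u(x)-u(x+z)$. Then $D_x$ is affine in $W$, and $\partial_{h_x}D_x=1$. Applying Lemma B.1(i) to $t\tanh(D_x/t)$ gives
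$$\Pi^w(|D_x|\le t)\le Ct(\rho^{-2\alpha}+T\bar P_wh_x^2)^{1/2}.\tag{12}$$

If $G\le\epsilon$, then $\int\min(u^2,1)\,dx\le C\epsilon^2$, because $p_0$ is bounded below. For small $\epsilon$, it follows that $|D_x|\le C\epsilon$ on a set of $x$ of measure at least $1/2$.

Integrate (12) over $x$, using Jensen's inequality and $\int\bar P_wh_x^2\,dx\le\rho^d$. With $\rho=\frac14(1+T)^{-1/(2\alpha+d)}$, this gives
$$\Pi^w(G\le\epsilon)\le C\epsilon(1+T)^{\alpha/(2\alpha+d)}.\tag{13}$$
Taking $\epsilon=M_0\xi_N$ shows that plausible weights have $T\ge c_0N$. By (11) and Chebyshev's inequality, they also have
$$E_wG\le M_0\xi_N+(4\gamma T)^{-1/2}\le C\xi_N.$$
Finally, $|\bar P_w(B)-P_0(B)|\le E_wG$ for every $B$. ∎

The next lemma finds one family of test functions that detects every sample at once. Bump functions are classical in lower bounds for quadrature (Bakhvalov, 1959). Here they must also show that a loss of posterior variance cannot offset the displacement of the mean.

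**Lemma B.3.** *Suppose (B2)–(B4) hold, and fix $\eta>0$ and $\gamma\in(0,1/2]$. For large $N$, with $P_0$-probability at least $1-\eta$, the bound in Lemma B.2(i) holds and there are $L\le Cn$ smooth unit vectors $e_l\in\mathbb H$, not depending on $w$, such that*
$$\Big\|\sum_lz_le_l\Big\|^2\le C|z|^2\qquad(z\in\mathbb R^L).\tag{14}$$
*With $g=(\langle W,e_l\rangle)_l$, every plausible $w$ with at most $n$ nonzero entries satisfies*
$$\Delta_w:=|E_wg-E_Ng|^2\ge c\tau^2,\qquad \operatorname{tr}\operatorname{Cov}_w(g)\ge L-\Delta_w/2.\tag{15}$$

*Proof.* Take $c_0$ from Lemma B.2, and set
$$c_1=2^{-d-4}c_0(1-f)^2,\qquad \epsilon=c_1/2.$$
For a small constant $\kappa$ chosen below, let $\rho=1/\lceil n^{1/d}/\kappa\rceil$. The functions $h_l=\phi(\cdot/\rho-l)$ form a partition of unity on the torus, and they have a common norm $\varrho=\|h_l\|$.

Let $\mathcal L$ index those that are positive at some population point. Then $L=|\mathcal L|\le\min(2^dN,\rho^{-d})$. Set $e_l=h_l/\varrho$ for $l\in\mathcal L$.

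Bounded overlap and interpolation between integer Sobolev orders give $\|\sum z_lh_l\|^2\le C\rho^{-2\alpha}|z|^2$. Also, $\int h_l^2=\rho^d\int\phi^2$, and each Fourier coefficient of $h_l$ has modulus at most $\rho^d$. For small $\kappa$ and $c$, at least half of $\int h_l^2$ therefore lies at frequencies above $c/\rho$. Thus $\varrho^2\asymp\rho^{-2\alpha}$, which proves (14).

**Counting units near a sample.** Let $D_j$ count the units other than $j$ within supremum distance $2\rho$ of $X_j$. Given $X_j$, this count is binomial with mean at most $\lambda=C\kappa^dN/n$. Hence $E(D_j-\lambda)_+^2\le\lambda$. For every set $S$ of at most $n$ units,
$$\sum_{j\in S}D_j\le n\lambda+\Big\{n\sum_{j=1}^N(D_j-\lambda)_+^2\Big\}^{1/2}.$$
The right side does not depend on $S$, and its expectation is at most $C\kappa^{d/2}N$. For small $\kappa$, it is at most $\epsilon N$ with probability at least $1-\eta/2$. Intersect this event with that of Lemma B.2(i), on which the census weights are plausible.

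Given $w$, let $J\subset\mathcal L$ index the functions that are positive at some sampled point, so $|J|\le2^dn$. Put $\Phi_J=\sum_{l\in J}h_l$ and $\Phi_{\mathcal L}=\sum_{l\in\mathcal L}h_l$. Both take values in $[0,1]$. The first equals one on the sample, and the second equals one on the population.

Use $\int h_l=\rho^d$, Lemma B.2(ii) and the preceding count. After decreasing $\kappa$, we have for large $N$
$$\bar P_w\Phi_J\le\epsilon,\qquad \max(\bar P_w\Phi_{\mathcal L},\bar P_N\Phi_{\mathcal L})\le\frac{\epsilon N}{n},\qquad \mu_N\Phi_J\le n+\epsilon N.\tag{16}$$

**Displacement of the mean.** Put $\beta=\mu_w-T\bar P_w-\mu_N+N\bar P_N$. By (9),
$$\varrho^2\Delta_w=\sum_{l\in\mathcal L}(\beta h_l)^2.$$

If $T\ge2n$, then (16) and $T\ge c_0N$ give
$$\beta\Phi_J\ge T-\epsilon T-n-\epsilon N\ge T/4.$$
Cauchy–Schwarz over $J$ yields $\varrho^2\Delta_w\ge T^2/(2^{d+4}n)$.

If $T<2n$, then $N/n<2/c_0$. Since $\Phi_{\mathcal L}-\Phi_J$ is nonnegative and vanishes on the sample,
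$$\beta(\Phi_{\mathcal L}-\Phi_J)\le-(N-n-\epsilon N)+2\epsilon N/c_0\le-(1-f)N/2.$$
Cauchy–Schwarz over at most $2^dN$ indices yields $\varrho^2\Delta_w\ge(1-f)^2N/2^{d+2}$.

In both cases $\varrho^2\Delta_w\ge c_1TN/n$. Since $T\ge c_0N$ and $\varrho^2\le Cn^{2a}$, this proves the first part of (15).

**Loss of variance.** By (10), $h_l^2\le h_l$ and (16),
$$\varrho^2\{L-\operatorname{tr}\operatorname{Cov}_w(g)\}\le T\bar P_w\Phi_{\mathcal L}\le\epsilon TN/n\le\varrho^2\Delta_w/2.$$
This is the second part. ∎

The following lemma extends the second moment calculation for Gaussian mixtures (Ingster and Suslina, 2003) to these non-Gaussian posteriors.

**Lemma B.4.** *Suppose a design always has $T=N$, and put $m=K(\mu_w-\mu_N)$. Then $d_H(\Pi^w,\Pi_N)\le\|m\|$. If also $\|m\|_\infty\le b\le1$ always, then, with $m'$ an independent copy of $m$,*
$$d_H(\bar\Pi_k,\Pi_N^{\otimes k})\le\sqrt{8kN}\,b+\big\{e^{kNb^2}Ee^{k\langle m,m'\rangle}-1\big\}^{1/2}.$$

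*Proof.* If $dQ\propto G^2dP$ with $G>0$, the Hellinger affinity is $PG/(PG^2)^{1/2}$. Hence
$$d_H^2(P,Q)\le2\operatorname{Var}_P(G)/PG^2.\tag{17}$$
Let $\nu=\mu_w-\mu_N$. Since $d\Pi^w/d\Pi_N\propto e^{\nu W}$, the first assertion follows from (17) and Lemma B.1(ii), with $G=e^{\nu W/2}$ and $\Gamma=\|m\|^2G^2/4$.

Let $Q_m$ be the law of $W+m$ for $W\sim\Pi_N$. The Cameron–Martin formula gives
$$R_m:=\frac{dQ_m}{d\Pi_N}=\exp\{\nu W-\tfrac12\|m\|^2-\mu_Nm-F(W)\},$$
where
$$F(W)=N\{\Lambda(W-m)-\Lambda(W)\}=N\log P_We^{-m}.$$
Thus $dQ_m/d\Pi^w\propto e^{-F}$. Since $e^b\sinh b\le4b$,
$$|\partial_hF|^2=N^2\frac{\operatorname{Cov}_{P_W}(e^{-m},h)^2}{(P_We^{-m})^2}\le16N^2b^2\operatorname{Var}_{P_W}h.$$
Apply (17) and Lemma B.1(ii), with $G=e^{-F/2}$ and $\Gamma=4Nb^2G^2$. This gives $d_H^2(\Pi^w,Q_m)\le8Nb^2$. Squared Hellinger distance is subadditive over products and jointly convex, so
$$d_H(\bar\Pi_k,EQ_m^{\otimes k})\le\sqrt{8kN}\,b.$$

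Next, the formula for $R_m$ gives
$$\log\frac{R_mR_{m'}}{R_{m+m'}}=\langle m,m'\rangle+N\int_0^1\!\!\int_0^1\operatorname{Cov}_{P_{W-um-vm'}}(m,m')\,du\,dv\le\langle m,m'\rangle+Nb^2.$$
Since $E_NR_{m+m'}=1$,
$$1+\chi^2(EQ_m^{\otimes k},\Pi_N^{\otimes k})=E\{(E_NR_mR_{m'})^k\}\le e^{kNb^2}Ee^{k\langle m,m'\rangle}.$$
The inequality $d_H^2\le\chi^2$ and the triangle inequality finish the proof. ∎

The last lemma supplies a random partial coloring whose error is both short and spread over many directions. It combines the pigeonhole method of Beck (1981), Fourier counting as in Hoberg and Rothvoss (2019), the Gaussian shift argument of Kuelbs and Li (1993), and the positivity argument of Banaszczyk (1993).

**Lemma B.5.** *Let $M\ge400$, and let $v_1,\dots,v_M$ be signed measures of total variation norm at most $2\omega$. Suppose $\varphi(\epsilon)\le M/400$. There is a random $\chi\in\{-1,0,1\}^M$, with the same law as $-\chi$ and always more than $M/4$ nonzero entries, such that $m=K\sum_j\chi_jv_j$ satisfies*
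$$\|m\|_\infty\le40\omega\epsilon^2,\qquad \|m\|^2\le32M\omega^2\epsilon^2,\qquad Ee^{\langle m,h\rangle}\le e^{400\omega^2\epsilon^2\|h\|^2}$$
*for every $h=K\nu$.*

*Proof.* Put $u=M/400\ge1$ and $g_z=K(\sum_jz_jv_j)/(20\omega\epsilon)$. In this proof $W$ has the prior law.

Let $\sigma,\sigma'$ be independent and uniform on $\{0,1\}^M$. The Gaussian characteristic function gives
$$Ee^{-\|g_{\sigma-\sigma'}\|^2/2}=E_W\prod_j\cos^2\Big(\frac{v_jW}{40\omega\epsilon}\Big)\ge e^{-u}\cos^{2M}(1/20)\ge e^{-3u},$$
where the first inequality restricts to $\|W\|_\infty\le\epsilon$. Thus $\|g_{\sigma-\sigma'}\|^2\le8u$ with probability at least $e^{-3u}-e^{-4u}\ge e^{-4u}$. Fix $\sigma_0$ such that a fraction at least $e^{-4u}$ of all $\sigma$ satisfy $\|g_{\sigma-\sigma_0}\|^2\le8u$.

For each such $\sigma$, the Cameron–Martin formula and symmetry give
$$\Pi(\|W-g_{\sigma-\sigma_0}\|_\infty\le\epsilon)\ge e^{-4u-\varphi(\epsilon)}\ge e^{-5u}.$$
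By Fubini's theorem, there is a set $\mathcal B$ of these $\sigma$, with $|\mathcal B|\ge2^Me^{-9u}$, whose functions $g_{\sigma-\sigma_0}$ all lie within $\epsilon$ of one function. Therefore
$$\|g_{\sigma-\sigma'}\|_\infty\le2\epsilon,\qquad \|g_{\sigma-\sigma'}\|^2\le32u\qquad(\sigma,\sigma'\in\mathcal B).\tag{18}$$

Now let $\chi=\sigma-\sigma'$ with $\sigma,\sigma'$ independent and uniform on $\mathcal B$, and write $E_0$ for this expectation. Tilt its law by $e^{-\|g_\chi\|^2/2}$. By (18), the normalizing constant $Z$ is at least $e^{-16u}$. For $h=K\nu$,
$$E_0e^{-\|g_\chi-h\|^2/2}=E_W\Big[e^{-i\langle W,h\rangle}\big|E_\sigma e^{i\langle W,g_\sigma\rangle}\big|^2\Big]\le E_W\big|E_\sigma e^{i\langle W,g_\sigma\rangle}\big|^2=Z.$$
Expanding the square shows that the tilted law satisfies $Ee^{\langle g_\chi,h\rangle}\le e^{\|h\|^2/2}$.

By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains a fraction at most $e^{-M/8}$ of $\{0,1\}^M$. The tilted probability that $\chi$ has at most $M/4$ nonzero entries is therefore at most
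$$e^{16u+9u-M/8}=e^{-25u}\le1/2.$$
Condition on the complementary event. Symmetry is preserved, and
$$Ee^{\langle g_\chi,h\rangle}=1+E\{\cosh\langle g_\chi,h\rangle-1\}\le1+2(e^{\|h\|^2/2}-1)\le e^{\|h\|^2}.$$
Since $m=20\omega\epsilon\,g_\chi$, this and (18) give the three bounds. ∎
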